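\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Error probabilities of the least squares estimator in a randomly sampled Regression Model with Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares estimator of the drift in a linear regression whose errors are the increments of a fractional Brownian motion between $N$ random times. Araya, Bahamonde, Ferm\'in, Roa and Torres proved its strong consistency for jittered and Poisson sampling when $H>1/2$. We prove it for every $H\in(0,1)$ and every renewal sampling, with no moment condition, and we determine how fast the probability of an error larger than $\eps$ decays. Minus its logarithm is equivalent to $(1+H)\eps^2N^2/9$ for jittered sampling and to $\frac14N\log N$ for Poisson sampling. In the Poisson case we also find the second term, and the rate at all intermediate scales of $\eps$. For gaps with tail of type $e^{-\lambda x^\beta}$ the speed increases from $N^{1-H}$ to $N\log N$, with transitions at $\beta=\frac{2-2H}{3}$, $\frac{2+2H}{3+2H}$ and $1$, and we identify the constant in each case.
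\end{abstract}

\noindent\textbf{Key words}: fractional Brownian motion, least squares estimator, random times, strong consistency, large deviations.

\section{Introduction}

Financial transactions and physiological signals are often recorded at instants that the observer does not choose; see \cite{AM} and \cite{BB}. One then has to know how much reliability an estimator loses because the instants are random. In this article we answer this question for a linear trend observed in fractional noise.

Let $B^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, that is, the centered Gaussian process with covariance
\[
R_H(t,s)=\tfrac12\left(t^{2H}+s^{2H}-|t-s|^{2H}\right).
\]
Its increments have long memory when $H>1/2$. Given random times $0=\tau_0<\tau_1<\dots<\tau_N$ independent of $B^H$, we observe
\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+B^H_{\tau_i}-B^H_{\tau_{i-1}},\qquad i=1,\dots,N,
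\end{equation}
and we estimate $a$ by the least squares estimator $\hat a_N$.

Araya et al.\ introduced this model in \cite{A19}. Their main theorem states that $\hat a_N\to a$ almost surely when $H>1/2$ and the times are either a uniformly jittered grid or a Poisson process of rate $N$. In \cite{Aren} and \cite{Ajit} they developed the renewal and jittered cases further, including a random number of observations in $[0,1]$. Roa et al.\ \cite{RTT} proved asymptotic normality for Brownian noise.

The strongest result that we know is due to Bertin et al.\ \cite{BTV}. For any continuous noise, and for negatively superadditive dependent gaps with a moment of order larger than two, they showed that $N(\hat a_N-a)$ converges almost surely. In the model (\ref{model}) the limit is $3\int_0^1(B^H_1-B^H_s)\,ds$, a centered normal variable with variance
\[
\sigma_H^2=\frac{9}{2+2H}.
\]

This limit is the same for all the sampling schemes that they cover. The differences between schemes appear in the error probability
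\[
p_N(\eps)=\PP(|\hat a_N-a|>\eps),
\]
whose decay is the measure of consistency proposed by Bahadur \cite{Bah}. Exponential upper bounds for such probabilities are known for deterministic designs \cite{SD,Iv}, and Mikosch and de Vries \cite{MV} studied the effect of heavy-tailed noise. We know of no large deviation result for (\ref{model}).

We obtain three results, all valid for every $H\in(0,1)$.
\begin{enumerate}
\item For the two schemes of \cite{A19} we find an equivalent of $\log p_N(\eps_N)$ at every scale $1/N\ll\eps_N=O(1)$ (Theorem \ref{T1}). For fixed $\eps$,
\[
p_N(\eps)=e^{-(1+H)\eps^2N^2/9+O(N)}\ \ \text{(jittered)},\qquad
p_N(\eps)=\left(\frac{C_H+o(1)}{(N\eps^2)^{1/4}}\right)^{N}\ \ \text{(Poisson)},
\]
with an explicit constant $C_H$.
\item For every renewal sampling, even with gaps of infinite mean, $p_N(\eps)\le\exp(-cN^{1-H})$ for large $N$. Thus $\hat a_N$ is always strongly consistent (Theorem \ref{T2}).
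\item We find an equivalent of $\log p_N(\eps)$ for gap laws ranging from Pareto tails to bounded support (Theorem \ref{T3}). In particular, the exponent and the constant of Theorem \ref{T2} are optimal.
\end{enumerate}

The summation by parts from which we start was used in \cite{BTV}. Several of our lower bounds rest on one long gap. This is a form of the big jump principle of Nagaev \cite{Nag}, see also \cite{GRR}; an effect of this kind was found for the Hayashi--Yoshida estimator in \cite{HY}. In our model the long gap creates an observation of high leverage. Its cost must be balanced against those of a large noise and of a compression of all the other times, and this balance produces the transitions.

Section \ref{Pre} defines the sampling schemes. Section \ref{Main} states and proves the theorems, and Section \ref{Ex} applies them to common gap laws. The auxiliary lemmas are proved in two appendices.

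\section{Preliminaries}\label{Pre}

We consider the following random times, with $N\ge2$.
\begin{enumerate}
\item \textbf{Jittered sampling.} Here
\begin{equation}\label{JS}
\tau_i=\frac iN+\nu_i,\qquad |\nu_i|<\frac1{2N},\qquad i=1,\dots,N,
\end{equation}
and the joint law of the $\nu_i$ is arbitrary.
\item \textbf{Renewal sampling.} Here
\begin{equation}\label{RS}
\tau_i=\frac{S_i}{N},\qquad S_i=\xi_1+\dots+\xi_i,
\end{equation}
where the $\xi_i$ are independent copies of a variable $\xi$ with values in $(0,\infty)$, whose law does not depend on $N$. When $\xi$ is standard exponential we speak of \emph{Poisson sampling}. This is the renewal scheme of \cite{A19}.
\end{enumerate}
Nothing is assumed about the dependence between the samples for different values of $N$. As in \cite{A19}, the estimator is
\[
\hat a_N=\frac{\sum_{i=1}^N\tau_iY_{\tau_i}}{\sum_{i=1}^N\tau_i^2}.
\]
For Poisson sampling we also treat the version of \cite{Aren,BTV}, where both sums run over all $i\ge1$ with $\tau_i\le1$. It is defined arbitrarily if there is no such $i$, and $p_N^*(\eps)$ denotes its error probability.

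Put $t_i=\tau_i-\tau_{i-1}$ and
\[
T=\tau_N,\qquad D_N=\frac1N\sum_{i=1}^{N-1}\tau_i^2,\qquad M=\sum_{i=1}^N\tau_i^2=ND_N+T^2 .
\]
Let $A=\sum_{i=1}^N\tau_i(B^H_{\tau_i}-B^H_{\tau_{i-1}})$, $Q=\E[A^2\mid\tau]$ and $J=M^2/Q$. The variable $Z=A/\sqrt Q$ is standard normal and independent of the times. Therefore
\begin{equation}\label{mix}
\hat a_N-a=\frac{Z}{\sqrt J},\qquad p_N(\eps)=\E\,\Psi(\eps\sqrt J),\qquad\text{where }\Psi(z)=\PP(|Z|>z).
\end{equation}
The classical bounds on Mills' ratio give $z\le-(\log\Psi)'(z)\le z+1$ for $z\ge0$. Hence, for every $\eta>0$,
\begin{equation}\label{mills}
e^{-1/(2\eta)}\,e^{-(1+\eta)z^2/2}\le\Psi(z)\le e^{-z^2/2}.
\end{equation}

Let $\mathcal K$ be the set of compact subsets of $[0,1]$ that contain $0$ and $1$. It is compact for the Hausdorff distance. For $K\in\mathcal K$ and $d\in[0,1]$ we set $\ell_K(s)=\max(K\cap[0,s])$ and
\[
q(K)=\int_0^1\!\!\int_0^1R_H\big(1-\ell_K(s),1-\ell_K(t)\big)\,ds\,dt,\qquad
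\mathcal I(K,d)=\sup_{\theta\in\mathbb R}\Big\{\theta d-\log\int_Ke^{\theta u^2}du\Big\}.
\]
The shape of the sample is the set $K_N=\{\tau_i/T:0\le i\le N\}\in\mathcal K$.

We use Cram\'er's theorem in $\mathbb R$, the contraction principle and Varadhan's lemma in their standard forms \cite[Theorems 2.2.3, 4.2.1 and 4.3.1]{DZ}. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

\section{Main results}\label{Main}

We begin with the two schemes of \cite{A19}, and then turn to general renewal times. Define
\begin{align*}
C_H&=\Big(\frac{\pi^2e}{8}\Big)^{1/4}\Big(\frac{1+H}2\Big)^{(1+H)/2}e^{(1-H)/2},\\
I_H(x)&=\inf_{K\in\mathcal K,\ d\in[0,1],\ t>0}\Big\{\frac{x^2t^{2-2H}d^2}{2q(K)}+t-1-\log t+\mathcal I(K,d)\Big\}.
\end{align*}

\begin{thm}\label{T1}
Let $H\in(0,1)$.
\begin{enumerate}
\item[(i)] For jittered sampling there is $C$, depending only on $H$, such that for all $N\ge2$ and $\eps>0$,
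\[
\left|\log\frac{p_N(\eps)}{\Psi(N\eps/\sigma_H)}\right|\le C\,\frac{1+N^2\eps^2}{N}.
\]
\item[(ii)] For Poisson sampling, let $(\eps_N)$ be bounded with $N\eps_N\to\infty$, and put $x_N=\sqrt N\eps_N$. Then
\[
-\log p_N(\eps_N)=
\begin{cases}
(1+o(1))\,\frac{1+H}{9}N^2\eps_N^2&\text{if }x_N\to0,\\[3pt]
NI_H(x)+o(N)&\text{if }x_N\to x\in(0,\infty),\\[3pt]
\frac N4\log(N\eps_N^2)-N\log C_H+o(N)&\text{if }x_N\to\infty,
\end{cases}
\]
and $0<I_H(x)<\frac{1+H}9x^2$ for all $x>0$.
\item[(iii)] For Poisson sampling restricted to $[0,1]$ and fixed $\eps>0$,
\[
-\log p_N^*(\eps)=N-\frac54\Big(\frac{\pi^2}{8\eps^2}\Big)^{1/5}N^{4/5}+o(N^{4/5}).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By (\ref{mix}) we have to study $J=M^2/Q$. The next lemma, proved in Appendix \ref{App1}, controls $Q$ for any configuration of times.

\begin{lem}\label{Lq}
The function $q$ is continuous on $\mathcal K$ and takes values in $[\frac14,1]$. If all the intervals of $[0,1]\setminus K$ have length at most $\delta$, then $|q(K)-\frac1{2+2H}|\le C\delta$. Moreover $Q=T^{2+2H}q(K_N)$ and
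\begin{equation}\label{Qb}
\max\big(t_N^{2+2H},\tfrac14T^{2+2H}\big)\le Q\le T^{2+2H}.
\end{equation}
\end{lem}

\noindent\textbf{Jittered sampling case.}
By (\ref{JS}), $M=N/3+O(1)$, $T=1+O(1/N)$, and the gaps of $K_N$ are at most $4/N$. All these bounds are deterministic. Lemma \ref{Lq} gives $|\sigma_H\sqrt J/N-1|\le C/N$. With $z=N\eps/\sigma_H$, the bound on $(\log\Psi)'$ yields
\[
|\log\Psi(\eps\sqrt J)-\log\Psi(z)|\le C(1+z^2)/N,
\]
and (i) follows from (\ref{mix}).

\medskip
\noindent\textbf{Poisson sampling case, bounded $x_N$.}
Put $n=N-1$. The variable $T$ has the gamma law with shape $N$ and rate $N$. It is independent of $(\tau_i/T)_{1\le i\le n}$, which are distributed as the order statistics of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Thus
\begin{equation}\label{JP}
\frac J{N^2}=\frac{T^{2-2H}d_N^2}{q(K_N)},\qquad K_N=\{0,U_1,\dots,U_n,1\},\qquad d_N=\frac1N\Big(1+\sum_{i=1}^nU_i^2\Big).
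\end{equation}
A single point can change $q(K_N)$ by a fixed amount, so we must keep track of the set $K_N$ itself. The following lemma is proved in Appendix \ref{App1}.

\begin{lem}\label{Lset}
The pair $(K_N,d_N)$ satisfies the large deviation principle on $\mathcal K\times[0,1]$ with speed $N$ and rate function $\mathcal I$. This function vanishes only at $([0,1],\frac13)$.
\end{lem}

By Cram\'er's theorem, $T$ satisfies the large deviation principle with good rate function $t-1-\log t$. By independence and contraction, $J/N^2$ satisfies it too, with a good rate function whose only zero is $\sigma_H^{-2}$.

In particular, for each $\eta>0$ we have $\PP(|\sigma_H^2J/N^2-1|>\eta)\le e^{-cN}$ for large $N$. If $x_N\to0$, then $N^2\eps_N^2=o(N)$, so this event is negligible in (\ref{mix}). The first line of (ii) then follows from (\ref{mills}).

Next, Varadhan's lemma gives
\[
\lim_N\frac1N\log\E\exp\Big(-\frac{Nx^2}2\cdot\frac J{N^2}\Big)=-I_H(x).
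\]
The function $I_H$ is finite and concave in $x^2$, hence continuous on $(0,\infty)$. So (\ref{mix}) and (\ref{mills}) give the second line of (ii). We have $I_H(x)>0$ because the rate function of $J/N^2$ is bounded away from zero near the origin. Choosing $K=[0,1]$, $d=\frac13$ and $t$ slightly below $1$ shows that $I_H(x)<\frac{1+H}9x^2$.

\medskip
\noindent\textbf{Poisson sampling case, $x_N\to\infty$.}
Let
\[
w_n(\eps)=\PP\Big(|Z|\sqrt{q(\{0,U_1,\dots,U_n,1\})}>\eps\Big(1+\sum_{i=1}^nU_i^2\Big)\Big).
\]
This is a nonincreasing function of $\eps$, and $p_N(\eps)=\E\,w_n(\eps T^{1-H})$ by (\ref{JP}). We use a third lemma from Appendix \ref{App1}.

\begin{lem}\label{Lw}
There are numbers $b_n$ with $b_n^{1/n}\sim(\pi^2e/(8n))^{1/4}$ such that $w_n(\eps)\le b_n\eps^{-n/2}$ for all $n\ge1$ and $\eps>0$. If $(\eps_n)$ is bounded and $n\eps_n^2\to\infty$, then $w_n(\eps_n)=b_n\eps_n^{-n/2}e^{o(n)}$.
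\end{lem}

Put $h=(1+H)/2$ and $u=(1-h)n$. By Stirling's formula,
\[
p_N(\eps_N)\le b_n\eps_N^{-n/2}\,\E T^{-u}=b_n\eps_N^{-n/2}\,\frac{N^u\Gamma(N-u)}{\Gamma(N)}
=b_n\eps_N^{-n/2}(h^he^{1-h})^Ne^{o(N)}.
\]
In the other direction,
\[
p_N(\eps_N)\ge\PP(T\le h)\,w_n(\eps_Nh^{1-H})=(he^{1-h})^N\,b_n\eps_N^{-n/2}\,h^{(h-1)N}e^{o(N)}.
\]
The two bounds agree. Since $\log(N\eps_N^2)=o(N)$, they give the third line of (ii).

\medskip
\noindent\textbf{Poisson sampling restricted to $[0,1]$.}
Let $e_k$ be the error probability given that $[0,1]$ contains $k$ points. For $k=n+1\ge2$ we have $e_k=\E\,w_n(\eps V^{1-H})$, where $V$ is the maximum of $k$ independent uniform variables. Since $V\le1$ and $\E V^{-n/2}\le2$,
\[
w_n(\eps)\le e_k\le2b_n\eps^{-n/2}.
\]
Put $v=(\pi^2/(8\eps^2))^{1/5}$. Lemma \ref{Lw} and Stirling's formula give a sequence $\delta_k\to0$, not depending on $N$, such that
\[
e^Np_N^*(\eps)=\sum_{k\ge0}\frac{N^k}{k!}e_k=e_0+\sum_{k\ge1}\Big(\frac{(1+\delta_k)\,e\,vN^{4/5}}{k}\Big)^{5k/4}.
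\]
The term $k=\lfloor vN^{4/5}\rfloor$ equals $\exp((\frac54v+o(1))N^{4/5})$. For the upper bound, any fixed number of initial terms grows polynomially in $N$, and the terms with $k\ge6vN^{4/5}$ are at most $2^{-k}$ for large $N$. Each remaining term is at most $\exp(\frac54(1+\delta_k)vN^{4/5})$, because $(ey/k)^k\le e^y$. This proves (iii).
\end{proof}

We now allow any gap law. Define
\begin{equation}\label{cH}
c_H=\min_{y>0}\frac{(\frac13+y^2)^2}{2y^{2+2H}}=\frac{2\cdot3^{H-1}}{(1-H)^{1-H}(1+H)^{1+H}}.
\end{equation}

\begin{thm}\label{T2}
Let $H\in(0,1)$ and let $\tau$ be given by (\ref{RS}), with $\mu=\E\xi\in(0,\infty]$. For every $\eps>0$,
\[
\limsup_{N\to\infty}N^{H-1}\log p_N(\eps)\le-c_H\,\mu^{2-2H}\eps^2 .
\]
Consequently $\hat a_N\to a$ almost surely, whatever the law of $\xi$.
\end{thm}

\begin{proof}
Let $0<m<m'<\mu$, and choose $k$ with $m'^2k^{-3}\sum_{j<k}j^2>m^2/3$. Since $\xi$ is positive, Chernoff's bound applies to the lower tail of $S_i$. Outside an event of exponentially small probability we thus have $\tau_{\lceil jN/k\rceil}\ge m'j/k$ for $1\le j<k$. The times are increasing, so for large $N$,
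\begin{equation}\label{low}
\PP(D_N\le m^2/3)\le e^{-cN}.
\end{equation}
When $D_N>m^2/3$, we use (\ref{Qb}), and then (\ref{cH}) with $y=T/(m\sqrt N)$:
\[
\frac J2\ge\frac{(Nm^2/3+T^2)^2}{2T^{2+2H}}\ge c_H(Nm^2)^{1-H}.
\]
Hence $p_N(\eps)\le e^{-cN}+\exp(-c_H\eps^2(Nm^2)^{1-H})$. We let $m\uparrow\mu$. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

To obtain the exact rate we normalize $\E\xi=1$. We say that $\xi$ has \emph{tail index} $\beta\in(0,\infty)$ if
\[
-\log\PP(\xi>x)\sim\lambda x^\beta\qquad(x\to\infty)
\]
for some $\lambda>0$. This implies
\begin{equation}\label{loc}
-\log\PP(x<\xi\le(1+\eta)x)\sim\lambda x^\beta\qquad\text{for every }\eta>0 .
\end{equation}
The tail index is $0$ if the left side of (\ref{loc}) is $o(x^b)$ for all $\eta,b>0$, as for Pareto and log-normal laws. It is $\infty$ if $\E\exp(\xi^b)<\infty$ for all $b>0$, as for bounded laws. Put
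\[
\beta_1=\frac{2-2H}3,\qquad\beta_2=\frac{2+2H}{3+2H},
\]
so that $0<\beta_1<\beta_2<1$. For $0<\beta\le\beta_2$ let $r=\frac{\beta(4+2H)}{2+2H+\beta}$ and
\[
G(u)=\inf_{y>0}\Big\{\lambda y^\beta+\frac{u^2}{2y^{2+2H}}\Big\}
=\lambda\Big(1+\frac\beta{2+2H}\Big)\Big(\frac{(1+H)u^2}{\lambda\beta}\Big)^{\frac\beta{2+2H+\beta}}.
\]
Finally, let $\Phi$ be the set of absolutely continuous functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $0\le\varphi'\le1$, and set
\[
\mathcal S(\varphi)=\int_0^1\Lambda(\varphi'(t))\,dt,\qquad\Lambda(v)=\sup_{\theta\ge0}\{-\theta v-\log\E e^{-\theta\xi}\}.
\]

\begin{thm}\label{T3}
Let $H\in(0,1)$ and $\eps>0$. Let $\tau$ be given by (\ref{RS}), where $\xi$ has mean $1$ and tail index $\beta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\beta\le\beta_2$, then
\[
-\log p_N(\eps)\sim
\begin{cases}
c_H\,\eps^2N^{1-H}&\text{if }0\le\beta<\beta_1,\\[3pt]
N^{1-H}\displaystyle\min_{y>0}\Big\{\lambda y^\beta+\frac{\eps^2(\frac13+y^2)^2}{2y^{2+2H}}\Big\}&\text{if }\beta=\beta_1,\\[9pt]
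G(\eps/3)\,N^{r}&\text{if }\beta_1<\beta<\beta_2,\\[3pt]
N\displaystyle\inf_{\varphi\in\Phi}\Big\{\mathcal S(\varphi)+G\Big(\eps\int_0^1\varphi^2\Big)\Big\}&\text{if }\beta=\beta_2,
\end{cases}
\]
and all four constants are positive and finite.
\item[(ii)] If $\beta>\beta_2$, and $\log\PP(\xi\le x)\sim\alpha\log x$ as $x\downarrow0$ for some $\alpha\in(0,\infty)$, then, with $\gamma=1-1/\beta$,
\[
-\log p_N(\eps)\sim\alpha\kappa\,N\log N,\qquad
\kappa=\begin{cases}\dfrac14+\dfrac{(1+H)\gamma}2&\text{if }\beta_2<\beta\le1,\\[9pt]
\dfrac{1+2\gamma}{4+4(1-H)\gamma}&\text{if }1<\beta\le\infty.\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (ii) needs some assumption near zero: for $\xi\equiv1$ the speed is $N^2$, by Theorem \ref{T1}(i). Theorems \ref{T2} and \ref{T3} concern the estimator built on the first $N$ times. We make no claim about its restriction to $[0,1]$ outside the Poisson case.
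\end{rem}

\begin{proof}[Proof of Theorem \ref{T3}]
The following estimates on the times are proved in Appendix \ref{App2}.

\begin{lem}\label{Lren}
Let $\tau$ be given by (\ref{RS}) with $\E\xi=1$.
\begin{enumerate}
\item[(a)] If $0<\beta\le1$ and $0<\theta<1$, then $\E\exp(\theta\lambda S_N^\beta)\le\exp(CN^\beta)$.
\item[(b)] If $g:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, then
\[
\limsup_N\frac1N\log\E e^{-Ng(D_N)}\le-\inf_{\varphi\in\Phi}\Big\{\mathcal S(\varphi)+g\Big(\int_0^1\varphi^2\Big)\Big\}.
\]
\item[(c)] If $\varphi\in\Phi$ and $d>\int_0^1\varphi^2$, then $\liminf_N\frac1N\log\PP(D_N\le d,\ \tau_{N-1}\le2)\ge-\mathcal S(\varphi)$.
\item[(d)] If $\log\PP(\xi\le x)\sim\alpha\log x$ as $x\downarrow0$, then for every $\kappa'>0$,
\[
\log\PP(M\le N^{1-2\kappa'})\le-(\alpha\kappa'+o(1))N\log N.
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Two bounds for part (i).}
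For $0<\beta\le\beta_2$ define
\[
F_N(d,L)=\lambda(NL)^\beta+\frac{\eps^2(Nd+L^2)^2}{2L^{2+2H}}.
\]
By (\ref{Qb}), $\eps^2J/2\ge F_N(D_N,T)-\lambda S_N^\beta$. Hence, for $0<\theta<1$,
\begin{equation}\label{up}
\Psi(\eps\sqrt J)\le e^{-\theta\eps^2J/2}\le\exp\big(\theta\lambda S_N^\beta-\theta F_N(D_N,T)\big).
\end{equation}

For the opposite bound, fix $d,\eta>0$ and a sequence $L_N\to\infty$. The events
\[
\{D_N\le d,\ \tau_{N-1}\le2\}\qquad\text{and}\qquad\{L_N<t_N\le(1+\eta)L_N\}
\]
are independent. On their intersection, for large $N$, we have $T\le(1+2\eta)L_N$, and $Q\ge L_N^{2+2H}$ by (\ref{Qb}). So
\[
J\le(1+2\eta)^4(Nd+L_N^2)^2L_N^{-2-2H}.
\]
Since $\eta$ is arbitrary, (\ref{mix}), (\ref{mills}) and (\ref{loc}) give
\begin{equation}\label{lo}
-\log p_N(\eps)\le-\log\PP(D_N\le d,\ \tau_{N-1}\le2)+(1+o(1))F_N(d,L_N).
\end{equation}
By the law of large numbers, $D_N\to\frac13$ and $\tau_{N-1}\to1$ in probability. For $d>\frac13$ the first term on the right therefore tends to zero, and $F_N(d,L)\le(3d)^2F_N(\frac13,L)$. Letting $d\downarrow\frac13$ we get
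\begin{equation}\label{lo2}
-\log p_N(\eps)\le(1+o(1))F_N(\tfrac13,L_N).
\end{equation}
If $\beta=0$, the same argument gives (\ref{lo2}) with $\lambda(NL)^\beta$ replaced by $(NL)^b$, for any $b>0$.

Now put $s=(2-\beta)/(2+2H+\beta)$. The substitution $L=yN^s$ gives
\[
\lambda(NL)^\beta+\frac{(\eps Nd)^2}{2L^{2+2H}}=N^r\Big(\lambda y^\beta+\frac{(\eps d)^2}{2y^{2+2H}}\Big).
\]
If $\beta_1<\beta\le\beta_2$, then $0<s<\frac12$, so $L^2=o(N)$ for fixed $y$. In this range we conclude that, for each $d>0$,
\begin{equation}\label{scal}
\inf_{L>0}F_N(d,L)\ge N^rG(\eps d),\qquad F_N(d,L_N)\sim N^rG(\eps d)\ \text{ for some }L_N\to\infty.
\end{equation}

\medskip
\noindent\textbf{Case $\beta<\beta_1$.}
Take $L_N=y\sqrt N$ in (\ref{lo2}), where $y$ is the minimizer in (\ref{cH}). The first term of $F_N$ is $o(N^{1-H})$, because $3\beta/2<1-H$. The second equals $c_H\eps^2N^{1-H}$. Theorem \ref{T2} gives the matching bound.

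\medskip
\noindent\textbf{Case $\beta_1\le\beta<\beta_2$.}
Let $m_N=\inf_LF_N(\frac13,L)$. It is equivalent to the expression in the theorem, and is asymptotically attained along some $L_N\to\infty$. For $\beta=\beta_1$ this follows from the substitution $L=y\sqrt N$, and otherwise from (\ref{scal}). So (\ref{lo2}) gives $-\log p_N(\eps)\le(1+o(1))m_N$.

If $D_N>\theta/3$, then $F_N(D_N,T)\ge\theta^2m_N$. By (\ref{low}), (\ref{up}) and Lemma \ref{Lren}(a),
\[
p_N(\eps)\le e^{-cN}+\exp(CN^\beta-\theta^3m_N).
\]
Here $m_N$ is of order $N^r$ and $\beta<r<1$. We conclude by letting $\theta\uparrow1$.

\medskip
\noindent\textbf{Case $\beta=\beta_2$.}
Now $r=1$. By (\ref{up}) and (\ref{scal}),
\[
p_N(\eps)\le\E\big[e^{\theta\lambda S_N^\beta}\,e^{-\theta NG(\eps D_N)}\big].
\]
The first factor is nondecreasing in each $\xi_i$ and the second is nonincreasing. Two such functions of independent variables have nonpositive covariance (Harris' inequality, see \cite{EPW}). Therefore
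\begin{equation}\label{crit}
p_N(\eps)\le e^{CN^\beta}\,\E e^{-\theta NG(\eps D_N)}.
\end{equation}
Let $\mathcal E$ be the infimum in the theorem. Lemma \ref{Lren}(b) gives $\liminf-N^{-1}\log p_N(\eps)\ge\theta\mathcal E$ for every $\theta<1$. Conversely, (\ref{lo}), (\ref{scal}) and Lemma \ref{Lren}(c) give
\[
\limsup-N^{-1}\log p_N(\eps)\le\mathcal S(\varphi)+G(\eps d)\qquad\text{for all }\varphi\in\Phi,\ d>\int_0^1\varphi^2 .
\]
So the limit is $\mathcal E$. It is finite, as $\varphi(t)=t$ shows, and it is positive by (\ref{crit}) and (\ref{low}).

\medskip
\noindent\textbf{Case $\beta>\beta_2$, lower bound on $p_N$.}
If $\beta\le1$, put $k=1$ and $\zeta=\gamma$. If $\beta>1$, put
\[
\rho=\frac1{2+2(1-H)\gamma},\qquad k=\lceil N^{1-\rho}\rceil,\qquad\zeta=\rho\gamma,
\]
and note that $\kappa=\zeta+\rho/2$. In both cases $\kappa>\max(\zeta,0)$ and
\begin{equation}\label{expo}
1-2\kappa=\tfrac12-(1+H)\zeta,\qquad kN^{-2\zeta}\le2N^{1-2\kappa}.
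\end{equation}
For $\beta\le1$, the inequality and the positivity of $\kappa$ follow from $-\frac1{2+2H}<\gamma\le0$.

Let $y_N=(N/k)^{1/\beta}$ if $\beta<\infty$. If $\beta=\infty$, let $y_N$ be a constant $y>0$ with $\PP(y<\xi\le2y)>0$. Consider the event
\[
\xi_i\le N^{-\kappa}\ \text{ for }i\le N-k,\qquad y_N<\xi_i\le2y_N\ \text{ for }N-k<i\le N .
\]
The first group of conditions has probability $\exp(-(\alpha\kappa+o(1))N\log N)$. The second has probability at least $e^{-CN}$, by (\ref{loc}) or by the choice of $y$. On this event $T$ is of exact order $ky_N/N$, that is, of order $N^{-\zeta}$. By (\ref{expo}) and (\ref{Qb}),
\[
M\le N^{1-2\kappa}+kT^2\le CN^{1-2\kappa},\qquad J\le4M^2T^{-2-2H}\le CN .
\]
Thus $\Psi(\eps\sqrt J)\ge e^{-CN}$ there, and $\log p_N(\eps)\ge-(\alpha\kappa+o(1))N\log N$.

\medskip
\noindent\textbf{Case $\beta>\beta_2$, upper bound on $p_N$.}
Suppose first that $\beta<\infty$. Fix a small $\eta>0$ and let
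\[
\Omega_N=\Big\{|Z|\le N^{1/2+\eta},\ \sum_{i=1}^N\xi_i^\beta\le N^{1+\beta\eta}\Big\}.
\]
Since $\E\exp(c\xi^\beta)<\infty$ for some $c>0$, we have $\log\PP(\Omega_N^c)/(N\log N)\to-\infty$. Assume that $\Omega_N$ occurs and that $|\hat a_N-a|>\eps$, and write $M=uN^{1-2\kappa}$. By (\ref{mix}) and (\ref{Qb}), $\eps M\le|Z|T^{1+H}$. With (\ref{expo}) this gives
\begin{equation}\label{u}
\eps u\le N^\eta(N^\zeta T)^{1+H}.
\end{equation}

If $\beta\le1$, then $S_N\le(\sum\xi_i^\beta)^{1/\beta}$, so $N^\zeta T\le N^\eta$. If $\beta>1$, H\"older's inequality and the monotonicity of the times give
\[
T-\tau_{N-k}\le N^{-1}k^\gamma N^{1/\beta+\eta}\le2N^{\eta-\zeta},\qquad
\tau_{N-k}\le\sqrt{M/k}\le\sqrt u\,N^{-\zeta}.
\]
In both cases $N^\zeta T\le\sqrt u+2N^\eta$. Then (\ref{u}) forces $u\le CN^{2\eta/(1-H)}$. Lemma \ref{Lren}(d), with $\kappa'=\kappa-2\eta/(1-H)$, gives
\[
\limsup_N\frac{\log p_N(\eps)}{N\log N}\le-\alpha\Big(\kappa-\frac{2\eta}{1-H}\Big),
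\]
and we let $\eta\downarrow0$.

This argument uses the upper tail only through $\E\exp(c\xi^\beta)<\infty$. If the tail index is $\infty$, it therefore applies with every finite exponent, and we conclude by the continuity of $\kappa$ at $\gamma=1$.
\end{proof}

\section{Examples}\label{Ex}

Table \ref{tab} specializes the theorems to the long memory range $H>1/2$, with gaps normalized so that $\E\xi=1$. Its entries are asymptotic formulas, and no simulation is involved.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lc}
\hline\hline
Sampling & Equivalent of $-\log p_N(\eps)$\\\hline
Jittered & $\frac{1+H}9\,\eps^2N^2$\\
Gaps uniform on $(0,2)$ & $\frac3{8-4H}\,N\log N$\\
Poisson & $\frac14\,N\log N$\\
Gamma gaps of shape $\alpha$ & $\frac\alpha4\,N\log N$\\
Weibull gaps of shape $1/2$ & $G(\eps/3)\,N^{(4+2H)/(5+4H)}$\\
Log-normal gaps & $c_H\,\eps^2N^{1-H}$\\\hline\hline
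\end{tabular}
\caption{Decay of the error probability for fixed $\eps$.}\label{tab}
\end{table}

By \cite{BTV}, the limit of $N(\hat a_N-a)$ is the same in all six rows. The sample sizes needed for high confidence are nevertheless very different. As $z\to\infty$, the smallest $N$ with $p_N(\eps)\le e^{-z}$ is of order $\sqrt z$ for jittered sampling, $z/\log z$ for Poisson sampling, and $z^{1/(1-H)}$ for log-normal gaps. In the last case stronger memory slows the decay of $p_N(\eps)$, although it reduces the asymptotic variance $\sigma_H^2$.

\section{Appendix: Proofs of Lemmas \ref{Lq}, \ref{Lset} and \ref{Lw}}\label{App1}

\begin{proof}[Proof of Lemma \ref{Lq}]
Summation by parts gives $A=\sum_{j=1}^Nt_j(B^H_T-B^H_{\tau_{j-1}})$. The process $u\mapsto B^H_1-B^H_{1-u}$ has covariance $R_H$, so $q(K)$ is the variance of
\[
X_K=\int_0^1\big(B^H_1-B^H_{\ell_K(s)}\big)\,ds .
\]
Self-similarity yields $Q=T^{2+2H}q(K_N)$.

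On $[0,1]^2$ we have $0\le R_H\le1$. Hence $q\le1$, and restricting both integrals to the last gap gives $q(K_N)\ge(t_N/T)^{2+2H}$. The function $R_H(\cdot,1)$ is increasing on $[0,1]$ and $\ell_K(s)\le s$, so
\[
\sqrt{q(K)}\ge\E[X_KB^H_1]=\int_0^1R_H(1-\ell_K(s),1)\,ds\ge\int_0^1R_H(u,1)\,du=\frac12 .
\]
This proves (\ref{Qb}).

If $K'$ is within distance $\delta$ of $K$, then $\ell_K(s-\delta)-\delta\le\ell_{K'}(s)\le\ell_K(s+\delta)+\delta$ for $s\in[\delta,1-\delta]$. So $\ell_{K'}\to\ell_K$ almost everywhere as $K'\to K$, and $q$ is continuous by dominated convergence.

Direct integration gives $q([0,1])=1/(2+2H)$. Suppose that the gaps of $K$ are at most $\delta\le1$. Then $1-\ell_K(s)$, $1-\ell_K(t)$ and $|\ell_K(s)-\ell_K(t)|$ are within $\delta$ of $1-s$, $1-t$ and $|s-t|$. Under Lebesgue measure on the square, these last three variables have densities bounded by $2$. Therefore
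\[
|q(K)-q([0,1])|\le3\int_0^1\big[(x+\delta)^{2H}-(x-\delta)_+^{2H}\big]dx\le3\int_{1-\delta}^{1+\delta}x^{2H}dx\le24\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lset}]
Fix $(K,d)$. Let $E_\delta$ be the event that $K_N$ is at distance less than $\delta$ from $K$ and $|d_N-d|<\delta$. The space is compact. By \cite[Theorem 4.1.11]{DZ}, it suffices to show that the lower and upper limits of $N^{-1}\log\PP(E_\delta)$ both tend to $-\mathcal I(K,d)$ as $\delta\downarrow0$.

On $E_\delta$, all the $U_i$ lie in the $\delta$-neighbourhood $K^\delta$ of $K$ in $[0,1]$, and $|n^{-1}\sum U_i^2-d|<2\delta$ for large $N$. So for every real $\theta$,
\[
\PP(E_\delta)\le\Big(e^{-\theta d+2|\theta|\delta}\int_{K^\delta}e^{\theta u^2}du\Big)^n .
\]
Since $K^\delta\downarrow K$, this gives the upper estimate.

For the lower estimate we may assume that the Lebesgue measure $|K|$ is positive, since otherwise $\mathcal I(K,d)=\infty$. Choose a $\delta/3$-net $u_1,\dots,u_k$ of $K$. For large $N$, the event $E_\delta$ occurs if $|U_j-u_j|<\delta/3$ for $j\le k$, the other $n-k$ variables lie in $K$, and the mean of their squares is within $\delta/2$ of $d$. The first condition has a fixed positive probability, and the second has probability $|K|^{n-k}$. Given the second, we apply Cram\'er's theorem to the squares of uniform variables on $K$, whose rate function is $\mathcal I(K,\cdot)+\log|K|$. We obtain $\liminf N^{-1}\log\PP(E_\delta)\ge-\mathcal I(K,d)$.

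Finally, $\mathcal I(K,d)\ge-\log|K|$. So $\mathcal I(K,d)=0$ forces $K=[0,1]$, and then $d=\E U_1^2=\frac13$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lw}]
Since $q\le1$, we have $w_n(\eps)\le\PP(\sum U_i^2<|Z|/\eps)$. Given $Z$, this probability is at most the volume of the part of a ball that lies in the positive orthant. So $w_n(\eps)\le b_n\eps^{-n/2}$, where
\[
b_n=\frac{\pi^{n/2}\,\E|Z|^{n/2}}{2^n\,\Gamma(1+n/2)},\qquad
b_n^{1/n}\sim\Big(\frac{\pi e}{2n}\Big)^{1/2}\Big(\frac n{2e}\Big)^{1/4}=\Big(\frac{\pi^2e}{8n}\Big)^{1/4}.
\]

For the lower bound fix $L>0$. Let $f(y)=a_Le^{-y^2/2}$ be normalized to a probability density on $[0,L]$, and let $m_L<1$ be its second moment. As $L\to\infty$, $a_L\to\sqrt{2/\pi}$ and $m_L\to1$. By the law of large numbers, the set
\[
W=\{y\in[0,L]^n:(2m_L-1)n\le|y|^2\le n\}
\]
has $f^{\otimes n}$-measure at least $\frac12$ for large $n$. Its volume is thus at least $\frac12a_L^{-n}e^{(m_L-1/2)n}$.

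Put $s=(2n\eps_n^2)^{-1/4}$, which tends to zero. If $(U_1,\dots,U_n)\in sW$, then $\eps_n(1+\sum U_i^2)\le\eps_n+\sqrt{n/2}$. Also the last gap is at least $1-Ls$, so $q\ge(1-Ls)^{2+2H}\to1$ by (\ref{Qb}). Hence
\[
w_n(\eps_n)\ge\tfrac12s^na_L^{-n}e^{(m_L-1/2)n}\,\Psi\big((1+o(1))\sqrt{n/2}\big)
=\big(s\,a_L^{-1}e^{m_L-3/4}\big)^ne^{o(n)}.
\]
We let $L\to\infty$ and note that $s\sqrt{\pi/2}\,e^{1/4}=(\pi^2e/(8n\eps_n^2))^{1/4}$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{Lren}}\label{App2}

Part (a) is in the spirit of \cite{Nag}. Parts (b) and (c) are one-sided versions of Mogulskii's theorem \cite[Theorem 5.1.2]{DZ} that need no exponential moment.

\begin{proof}
(a) Let $W_k=(S_k+k)^\beta$. By subadditivity and concavity, for $k\ge1$,
\[
0\le W_{k+1}-W_k\le\min\big\{(1+\xi_{k+1})^\beta,\ k^{\beta-1}(1+\xi_{k+1})\big\}.
\]
Since $e^x\le1+xe^x$,
\[
\E\big[e^{\theta\lambda(W_{k+1}-W_k)}\mid\xi_1,\dots,\xi_k\big]\le1+\lambda k^{\beta-1}\E\big[(1+\xi)e^{\theta\lambda(1+\xi)^\beta}\big]\le e^{Ck^{\beta-1}}.
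\]
The last expectation and $\E e^{\theta\lambda W_1}$ are finite because $\theta<1$. Multiplying these bounds proves (a).

\medskip
For (b) and (c), fix an integer $k$ and put $n=\lfloor(N-1)/k\rfloor$. Let $\bar\xi_j$ be the mean of $\xi_{(j-1)n+1},\dots,\xi_{jn}$, for $1\le j\le k$. For $v\in[0,1]^k$, let $\varphi_v\in\Phi$ have slope $v_j$ on $(\frac{j-1}k,\frac jk)$, so that $\mathcal S(\varphi_v)=k^{-1}\sum_j\Lambda(v_j)$. On $[0,1]$ the function $\Lambda$ is the Cram\'er rate function of $\xi$, and $\Lambda(1)=0$. In these two parts $C$ is an absolute constant and $N$ is large.

\medskip
(b) Let $V_j=\lceil k\min(\bar\xi_j,1)\rceil/k$. The vector $V$ takes at most $k^k$ values, and Chernoff's bound gives $\PP(V=v)\le e^{-nk\mathcal S(\varphi_v)}$. Since $\bar\xi_j\ge V_j-1/k$ and the times increase, $\tau_i\ge\varphi_V(i/N)-C/k$ for all $i<N$. Hence $D_N\ge\int_0^1\varphi_V^2-C/k$, and
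\[
\limsup_N\frac1N\log\E e^{-Ng(D_N)}\le-\inf_{\varphi\in\Phi}\Big\{\mathcal S(\varphi)+g\Big(\Big(\int_0^1\varphi^2-\frac Ck\Big)_+\Big)\Big\}.
\]
We let $k\to\infty$ and use the uniform continuity of $g$ on $[0,1]$.

\medskip
(c) Let $v_j=k(\varphi(\frac jk)-\varphi(\frac{j-1}k))$. Jensen's inequality gives $\mathcal S(\varphi_v)\le\mathcal S(\varphi)$. Consider the event that $\bar\xi_j<v_j+1/k$ for all $j$, and $\xi_i\le1$ for $kn<i<N$. The second condition involves fewer than $k$ variables, and $\PP(\xi\le1)>0$. By Cram\'er's theorem the event has probability at least $\exp(-N\mathcal S(\varphi)-o(N))$. On it, $\tau_i\le\varphi(i/N)+C/k$ for all $i<N$. For $k$ large enough this implies $D_N\le d$ and $\tau_{N-1}\le2$.

\medskip
(d) As $\theta\to\infty$,
\[
\E e^{-\theta\xi}\le\PP\big(\xi\le\theta^{-1}\log^2\theta\big)+e^{-\log^2\theta}=\theta^{-\alpha+o(1)}.
\]
Fix $\eta\in(0,1)$ and put $n=\lfloor(1-\eta)N\rfloor$. Since $M\ge\eta N\tau_n^2$, the event $M\le N^{1-2\kappa'}$ implies $S_n\le\eta^{-1/2}N^{1-\kappa'}$. By Chernoff's bound with $\theta=N^{\kappa'}$, its probability is at most
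\[
e^{N/\sqrt\eta}\,N^{-(\alpha\kappa'+o(1))n}.
\]
Letting $\eta\downarrow0$ after $N\to\infty$ proves (d).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} Y.~A\"it-Sahalia and P.~A. Mykland. The effects of random and discrete sampling when estimating continuous-time diffusions. {\em Econometrica}, 71(2):483--549, 2003.

\bibitem{A19} H.~Araya, N.~Bahamonde, L.~Ferm\'in, T.~Roa and S.~Torres. Parameter estimation for random sampled regression model with long memory noise. arXiv:1902.08590, 2019.

\bibitem{Aren} H.~Araya, N.~Bahamonde, L.~Ferm\'in, T.~Roa and S.~Torres. On the consistency of the least squares estimator in models sampled at random times driven by long memory noise: the renewal case. {\em Statistica Sinica}, 33:1--26, 2023.

\bibitem{Ajit} H.~Araya, N.~Bahamonde, L.~Ferm\'in, T.~Roa and S.~Torres. On the consistency of least squares estimator in models sampled at random times driven by long memory noise: the jittered case. {\em Statistica Sinica}, 33:331--351, 2023.

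\bibitem{Bah} R.~R. Bahadur. On the asymptotic efficiency of tests and estimates. {\em Sankhy\=a}, 22:229--252, 1960.

\bibitem{BB} J.-M. Bardet and P.~R. Bertrand. A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. {\em Scandinavian Journal of Statistics}, 37(3):458--476, 2010.

\bibitem{BTV} K.~Bertin, S.~Torres and L.~Viitasaari. Least square estimators in linear regression models under negatively superadditive dependent random observations. arXiv:2110.02756, 2021.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. {\em Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{EPW} J.~D. Esary, F.~Proschan and D.~W. Walkup. Association of random variables, with applications. {\em Annals of Mathematical Statistics}, 38:1466--1474, 1967.

\bibitem{GRR} N.~Gantert, K.~Ramanan and F.~Rembart. Large deviations for weighted sums of stretched exponential random variables. {\em Electronic Communications in Probability}, 19(41):1--14, 2014.

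\bibitem{Iv} A.~V. Ivanov. Large deviations of regression parameter estimate in the models with stationary sub-Gaussian noise. {\em Theory of Probability and Mathematical Statistics}, 95:99--108, 2017.

\bibitem{MV} T.~Mikosch and C.~G. de Vries. Tail probabilities for regression estimators. Tinbergen Institute Discussion Paper 2006-085/2, 2006.

\bibitem{HY} Moderate deviations and the one-gap phenomenon for the Hayashi--Yoshida estimator under Poisson sampling. Preprint, arXiv:2612.07201, 2026.

\bibitem{Nag} A.~V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. {\em Theory of Probability and its Applications}, 14:51--64, 1969.

\bibitem{RTT} T.~Roa, S.~Torres and C.~Tudor. Limit distribution of the least square estimator with observations sampled at random times driven by standard Brownian motion. arXiv:2012.08966, 2020.

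\bibitem{SD} A.~Sieders and K.~Dzhaparidze. A large deviation result for parameter estimators and its application to nonlinear regression analysis. {\em Annals of Statistics}, 15(3):1031--1049, 1987.

\end{thebibliography}

\end{document}
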